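\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\usepackage{breakcites}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\let\Pr\relax
\DeclareMathOperator\Pr{\mathbb{P}}
\DeclareMathOperator\E{\mathbb{E}}
\DeclareMathOperator\var{var}
\DeclareMathOperator\re{Re}
\newcommand{\HitT}{\mathrm{HitT}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calL}{\mathcal{L}}

\title{\textbf{A Hoeffding Inequality for Subsampled Finite State Markov Chains and its Application to Polled Bandits}}
\author{Claude}
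\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine the deterministic sampling times $s_1<s_2<\cdots$ along which the sums $\sum_k f(X_{s_k})$ of an irreducible finite Markov chain obey a Hoeffding inequality that depends on the chain only through a bound $H$ on its hitting times. They are those whose Pearson $\chi^2$ statistic modulo $m$ is bounded over all windows of samples, for every $m\le H+1$. Up to a universal constant, the variance proxy per sample is at most $H$ times the largest such statistic with $m\le 3H+1$, and this is sharp. The optimal proxy has order $H^2$ for thinning by a large prime, order $H^3$ for golden ratio sampling, and the least possible order $H$ for Rudin--Shapiro sampling. The same three exponents govern best arm identification when restless Markovian arms are polled on a fixed schedule.
\end{abstract}

\section{Introduction}

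Consider an irreducible Markov chain $\{X_j\}_{j\in\Z_{>0}}$ with finite state space $S$, transition matrix $P$ and stationary distribution $\pi$. Write $\Pr_q$ for its law when $X_1\sim q$. For $f:S\to[a,b]$ put $\pi(f)=\sum_x\pi(x)f(x)$. The averages of $f(X_1),\ldots,f(X_n)$ converge to $\pi(f)$ whether or not the chain is periodic. A finite-sample form of this fact, extending the inequality of~\cite{Hoeffding63}, was proved in~\cite{Moulos20}. For a stationary chain it reads
\begin{equation}\label{eqn:Moulos}
\Pr_\pi\left(\left|\sum_{k=1}^n\big(f(X_k)-\pi(f)\big)\right|\ge t\right)\le 2\exp\left\{-\frac{2t^2}{n(b-a)^2\HitT(P)^2}\right\},
\end{equation}
where $\HitT(P)$ is the largest expected time needed to travel from one state to another.

Often the chain is seen only at prescribed times $s_1<s_2<\cdots$. Simulation output is thinned, and sources that share a channel are polled in turn. For independent variables the choice of times makes no difference. It does make a difference for the chains covered by~\eqref{eqn:Moulos}: a chain that alternates between two states has $\HitT(P)=1$, yet at even times it looks constant. We therefore ask:
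\begin{quote}
\emph{Along which sampling times does the hitting time alone still give a Hoeffding inequality, and with what variance proxy?}
\end{quote}

Deterministic cycles show that the times must be well distributed in residue classes. We prove that this is the only obstruction (Theorem~\ref{thm:iff}). The variance proxy is bounded by the product of the hitting time and a $\chi^2$ statistic of the sampling times (Theorem~\ref{thm:main}). The product cannot be improved in general, because a cycle that occasionally slips can stay aligned with the sampling times for much longer than an exact cycle does. This leads to the exponents $1$, $2$ and $3$ of Theorem~\ref{thm:rates}. In particular the square in~\eqref{eqn:Moulos}, which is not needed for consecutive samples, is the true order under thinning by a large prime $p$. A by-product is the sharp bound $\HitT(P^p)=O(\HitT(P)^2)$, uniformly in such $p$.

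The known finite-sample bounds fall into two groups. The spectral bounds of~\cite{Gillman98,LP04} were extended to time-dependent functions in~\cite{Rao19,FJS21}, and coupling gives a bounded differences inequality in~\cite{Paulin15}. These extensions allow arbitrary sampling times. However, they involve an absolute spectral gap or a mixing time, and no function of $\HitT(P)$ controls either, even for aperiodic chains on two states. The second group allows periodicity. Besides~\cite{Moulos20}, it contains the bounds based on the singular values of $I-P$~\cite{Chatterjee23,HL24,Zhu26} and the regeneration bound for visit counts in~\cite{Peng26}. These concern consecutive samples. In a separate line of work, aliasing is avoided by sampling at random times~\cite{SS60,GS98}. We know of no earlier inequality along general deterministic times that is uniform over chains with a given hitting time.

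Two ideas in our proof come from elsewhere. The passage from conditional first moments to Gaussian tails is a discrete version of the John--Nirenberg inequality of~\cite{Le22}. Our estimate near roots of unity is a renewal counterpart of the classical fact that the eigenvalues of stochastic matrices of a given size approach the unit circle only inside angles at roots of unity~\cite{DD46,Karpelevich51}. The main new step is to dominate all the peaks of a spectral density by kernels centered at roots of unity, at a total cost that is linear in the hitting time.

As an application we consider the approximate best arm problem of~\cite{EMM06}, for restless Markovian arms that are polled on a fixed schedule. We compare round robin, a golden ratio schedule in the spirit of~\cite{IR84}, and a schedule built from the Rudin--Shapiro signs~\cite{Rudin59}. The lower bounds there hold for every decision rule.

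\section{A Hoeffding Inequality for Subsampled Irreducible Markov Chains}

Our bound involves one quantity for the chain and one for the sampling times. The first is
\[
\HitT(P)=\max_{x,y\in S}\E[T_y\mid X_1=x],\qquad T_y=\inf\{r\ge0:X_{r+1}=y\}.
\]
We assume $|S|\ge2$, so that $\HitT(P)\ge1$.

A \emph{schedule} is a strictly increasing sequence $\bs=\{s_k\}_{k\in\Z_{>0}}$ of positive integers. A \emph{window} is a nonempty finite set $I$ of consecutive indices $k$. Given a modulus $m$, let $N_I(r)$ be the number of $k\in I$ with $s_k\equiv r\pmod m$. The second quantity is the worst Pearson statistic of these counts,
\[
\chi_m(\bs)=\sup_I\sum_{r=0}^{m-1}\frac{(N_I(r)-|I|/m)^2}{|I|/m},\qquad \chi^*_M(\bs)=\max_{1\le m\le M}\chi_m(\bs).
\]
Windows of size one show that $\chi_m(\bs)\ge m-1$. Throughout, $c$ and $C$ are positive constants that may change from line to line. They are universal unless a subscript indicates otherwise.

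\begin{theorem}\label{thm:main}
Let $P$ be irreducible on a finite set $S$, let $H\ge\HitT(P)$, and let $f:S\to[a,b]$. For every initial distribution $q$, schedule $\bs$, window $I$ of size $n$, and $t>0$,
\begin{equation}\label{eqn:Hoeffding}
\Pr_q\left(\left|\sum_{k\in I}\big(f(X_{s_k})-\pi(f)\big)\right|\ge t\right)\le2\exp\left\{-\frac{t^2}{2\nu^2}\right\},
\end{equation}
where $\nu^2=Cn(b-a)^2\,H\,\chi^*_{3H+1}(\bs)$.
\end{theorem}

\begin{proof}
We may take $b-a=1$, so that $g=f-\pi(f)$ satisfies $|g|\le1$. Fix a state $x$. Let $\tau$ be the return time to $x$, and $\bar\tau=\E\tau=1/\pi(x)$. Recall that $\Pr_\pi(T_x=r)=\Pr(\tau>r)/\bar\tau$ for $r\ge0$. Conditioning on the first step, and using this identity, we get
\begin{equation}\label{eqn:moments}
\bar\tau\le H+1,\qquad \E[\tau(\tau-1)]/\bar\tau=2\E_\pi T_x\le2H.
\end{equation}
For a finitely supported real sequence $w$ define
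\[
V(w)=\bar\tau^2\var_\pi\Big(\sum_jw(j)1\{X_j=x\}\Big)=\sum_{j,j'}w(j)w(j')\big(\bar\tau P^{|j-j'|}(x,x)-1\big),
\]
and let $w_I$ be the indicator of $\{s_k:k\in I\}$. The theorem follows from two claims.
\begin{enumerate}[label=(\Alph*)]
\item If $V(w_I)\le\Lambda|I|$ for every window, then~\eqref{eqn:Hoeffding} holds with $\nu^2=Cn(H+\Lambda)$.
\item Every window satisfies $V(w_I)\le CH\chi^*_{3H+1}(\bs)|I|$.
\end{enumerate}
Steps 1 and 2 prove (A), and Steps 3 to 6 prove (B).

\medskip\noindent\emph{Step 1: excursions.}
Suppose first that the chain is at $x$ at some time no later than the first sample of $I$, and call that time $0$. This does not affect $V$, which is translation invariant. Let $0=\sigma_0<\sigma_1<\cdots$ be the visits to $x$, and write
\[
Z=\sum_{k\in I}g(X_{s_k})=\sum_{l\ge0}U_l,\qquad U_l=\sum_{\sigma_l\le j<\sigma_{l+1}}w_I(j)g(X_j).
\]
Let $Z'$ be the sum over $l$ of the conditional means of $U_l$ given the history up to $\sigma_l$. Martingale differences are orthogonal, so $\E(Z-Z')^2\le\sum_l\E U_l^2$. The last sum is at most the expected number of ordered pairs of sampling times in a common excursion. Any given time is followed by at most $H$ further times in its excursion, on average. Hence
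\[
\E(Z-Z')^2\le(2H+1)n\le3Hn.
\]

Put $\bar g(r)=\E[g(X_r)1\{\tau>r\}]$ and $M_r=\sum_lw_I(\sigma_l+r)$. Then $|\bar g(r)|\le\Pr(\tau>r)$ and $\sum_{r\ge0}\bar g(r)=\bar\tau\pi(g)=0$. Therefore
\[
Z'=\sum_{r\ge0}\bar g(r)M_r=\sum_{r\ge0}\bar g(r)(M_r-n/\bar\tau).
\]
By the Cauchy--Schwarz inequality,
\[
\E (Z')^2\le\bar\tau^2\sum_{r\ge0}\frac{\Pr(\tau>r)}{\bar\tau}\E(M_r-n/\bar\tau)^2=V(w_I).
\]
The equality holds because the stationary chain first visits $x$ at time $r$ with probability $\Pr(\tau>r)/\bar\tau$, and its number of sampled visits is then distributed as $M_r$.

In general, wait from the first sampling time of $I$ until the chain is at $x$. If this takes $T$ transitions, then at most $\min\{T,n\}\le\sqrt{Tn}$ samples have passed, and the remaining ones, if any, form a window. Thus, conditionally on any history up to the first sampling time,
\begin{equation}\label{eqn:first-moment}
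\E|Z|\le L\sqrt n,\qquad L=\sqrt H+\sqrt{3H}+\sqrt\Lambda.
\end{equation}

\medskip\noindent\emph{Step 2: from first moments to tails.}
Let $Z_k$ be the sum of the first $k$ terms of $Z$, with $Z_k=Z$ for $k>n$. Let $\calG_k$ be the history up to the $k$th sampling time, counted from the start of $I$, with $\calG_0$ trivial. Applying~\eqref{eqn:first-moment} to subwindows gives $\E[|Z_{k'}-Z_k|\mid\calG_k]\le L\sqrt{k'-k}$ for $k\le k'$.

Fix an integer $1\le u\le n$, and put $\ell=\lceil n/u\rceil\le2n/u$ and $A=32L\sqrt\ell$. Divide the indices into stages by setting $\rho_0=0$ and
\[
\rho_{l+1}=\min\Big\{\rho_l+\ell,\ \inf\{k>\rho_l:|Z_k-Z_{\rho_l}|\ge A\}\Big\}.
\]
Comparing both ends of a stage with $Z_{\rho_l+\ell}$ shows that $\E[|Z_{\rho_{l+1}}-Z_{\rho_l}|\mid\calG_{\rho_l}]\le2L\sqrt\ell$. So each stage is shorter than $\ell$ with conditional probability at most $1/16$. The probability that at least $u$ of the first $2u$ stages are short is then at most $\binom{2u}{u}16^{-u}\le4^{-u}$. Outside this event $\rho_{2u}\ge n$, and $|Z|\le2u(A+1)<94L\sqrt{un}$. Hence
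\[
\Pr_q\big(|Z|\ge94L\sqrt{un}\big)\le4^{-u}.
\]
This also holds, trivially, for $u=0$ and $u>n$. With $v=t^2/(94^2L^2n)$ and $u=\lfloor v\rfloor$ we get $\Pr_q(|Z|\ge t)\le\min\{1,4^{1-v}\}\le2^{1-v}$, which proves (A).

\medskip\noindent\emph{Step 3: the schedule in the frequency domain.}
Let $\T=\R/2\pi\Z$, let $G_m$ be its subgroup of order $m$, and put $\hat w(\alpha)=\sum_jw(j)e^{\ii j\alpha}$. Parseval's identity on $\Z_m$ gives, for every window $J$,
\[
\sum_{\zeta\in G_m\setminus\{0\}}|\hat w_J(\zeta)|^2=m\sum_{r=0}^{m-1}(N_J(r)-|J|/m)^2\le|J|\chi_m(\bs).
\]
For $h>0$, the kernel $\calL_h(\beta)=h/(h^2+\beta^2)$ satisfies $\int_\R e^{\ii(j-j')\beta}\calL_h(\beta)\,d\beta=\pi e^{-h|j-j'|}$. Moreover, $e^{-h|j-j'|}$ is the probability that a Poisson process of rate $h$ has no point between $j$ and $j'$. Such a process cuts $I$ into random windows $J$, and expanding the squares yields
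\begin{equation}\label{eqn:comb}
\sum_{\zeta\in G_m\setminus\{0\}}\int_\R|\hat w_I(\zeta+\beta)|^2\calL_h(\beta)\,d\beta
=\pi\E\sum_J\sum_{\zeta\in G_m\setminus\{0\}}|\hat w_J(\zeta)|^2\le\pi n\chi_m(\bs).
\end{equation}

\medskip\noindent\emph{Step 4: the chain in the frequency domain.}
In proving (B) we may assume that $\Pr(\tau=1)>0$. Indeed, adding a holding probability $\varepsilon$ preserves the stationary distribution and divides all hitting times by $1-\varepsilon$. For small $\varepsilon$ the integer part of $3H/(1-\varepsilon)+1$ is that of $3H+1$, and $V(w_I)$ is continuous as $\varepsilon\downarrow0$.

Define
\[
\psi(\alpha)=\frac{\E[1-e^{\ii\alpha\tau}]}{\bar\tau},\qquad
R(\alpha)=\re\psi(\alpha)=\frac{\E|1-e^{\ii\alpha\tau}|^2}{2\bar\tau}.
\]
For $\alpha\ne0$ in $\T$ we have $R(\alpha)>0$, and we set $\Phi=\re(1/\psi)=R/|\psi|^2\le1/R$. The renewal equation gives
\[
\sum_{r\ge0}\big(\bar\tau P^r(x,x)-1\big)e^{\ii r\alpha}=\frac1{\psi(\alpha)}-\frac1{1-e^{\ii\alpha}},
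\]
where the series converges absolutely by aperiodicity. The corresponding two-sided series equals $2\Phi(\alpha)-\bar\tau$. Therefore $V(w)\le\frac1\pi\int_\T|\hat w|^2\Phi$.

We now choose a modulus at random. Let $\tau^*$ have the size-biased law $\Pr(\tau^*=m)=m\Pr(\tau=m)/\bar\tau$, and let
\[
E_m=\big\{\alpha\in\T\setminus\{0\}:|1-e^{\ii m\alpha}|^2\le12mR(\alpha)\big\}.
\]
We have $\E[\tau^*-1]\le2H$ by~\eqref{eqn:moments}, and $\E[|1-e^{\ii\tau^*\alpha}|^2/\tau^*]=2R(\alpha)$. By Markov's inequality, $\Pr(\tau^*>3H+1)\le2/3$, and $\Pr(\alpha\notin E_{\tau^*})\le1/6$ for each $\alpha\ne0$. So with probability at least $1/6$ both $\tau^*\le3H+1$ and $\alpha\in E_{\tau^*}$. Fubini's theorem gives
\begin{equation}\label{eqn:one-modulus}
V(w_I)\le\frac6\pi\max_{m\le3H+1}\int_{E_m}|\hat w_I|^2\Phi.
\end{equation}

\medskip\noindent\emph{Step 5: an envelope for $\Phi$.}
Fix $m\le3H+1$, and set $\beta_0=1/(32Hm)$. For $d\ge2$ let $\eta_d=\Pr(d\nmid\tau)/\bar\tau$, which is positive. Write $\alpha\in E_m$ as $\zeta+\beta$, with $\zeta\in G_m$ and $|\beta|\le\pi/m$. We claim that
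\begin{equation}\label{eqn:envelope}
\Phi(\alpha)\le C\cdot
\begin{cases}
H^2, & \zeta=0,\\
H\calL_{\beta_0}(\beta), & \zeta\ne0,\ |\beta|>\beta_0,\\
H+\min\{d^2/\eta_d,\ \eta_d/\beta^2\}, & \zeta\text{ has order }d\ge2,\ |\beta|\le\beta_0.
\end{cases}
\end{equation}
Since $|1-e^{\ii m\alpha}|\ge2m|\beta|/\pi$, the definition of $E_m$ gives
\[
\Phi(\alpha)\le\frac1{R(\alpha)}\le\frac{3\pi^2}{m\beta^2}.
\]
As $1/m=32H\beta_0$, this proves the second case. It also proves the first case when $|\beta|>1/(16H)$.

For the rest we expand $\psi$ around $\zeta$. By~\eqref{eqn:moments},
\[
R(\beta)\le|\psi(\beta)+\ii\beta|\le\beta^2\E\tau^2/(2\bar\tau)\le2H\beta^2.
\]
The identity $1-yz=(1-y)+(1-z)-(1-y)(1-z)$ shows that $\psi(\zeta+\beta)$ differs from $\psi(\zeta)+\psi(\beta)$ by at most $R(\zeta)+R(\beta)$. Consequently
\[
|\psi(\zeta+\beta)+\ii\beta|\le2|\psi(\zeta)|+4H\beta^2.
\]
By Minkowski's inequality the even function $\sqrt R$ is subadditive, so $R(\alpha)\le2R(\zeta)+4H\beta^2$. Combining the last two bounds,
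\begin{equation}\label{eqn:flank}
8|\psi(\zeta)|\le|\beta|\le\frac1{16H}
\quad\Longrightarrow\quad
|\psi(\alpha)|\ge\frac{|\beta|}2\ \text{ and }\ \Phi(\alpha)\le\frac{8R(\zeta)}{\beta^2}+16H.
\end{equation}
Taking $\zeta=0$ completes the first case.

Now let $\zeta$ have order $d\ge2$, and let $|\beta|\le\beta_0$. The quantity $|1-e^{\ii\zeta\tau}|$ vanishes if $d\mid\tau$, and lies in $[4/d,2]$ otherwise. Together with the Cauchy--Schwarz inequality, this gives
\begin{equation}\label{eqn:angle}
\frac{8\eta_d}{d^2}\le R(\zeta)\le2\eta_d,\qquad
|\psi(\zeta)|^2\le2\eta_dR(\zeta)\le\frac{d^2}4R(\zeta)^2.
\end{equation}
If $|\beta|\ge8|\psi(\zeta)|$, then $R(\zeta)/\beta^2\le\min\{1/R(\zeta),2\eta_d/\beta^2\}$, and the third case follows from~\eqref{eqn:flank} and~\eqref{eqn:angle}.

If instead $|\beta|<8|\psi(\zeta)|$, then $|\beta|\le4mR(\zeta)$, so that
\[
R(\beta)\le2H\beta_0\cdot4mR(\zeta)=R(\zeta)/4.
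\]
Subadditivity gives $R(\alpha)\ge R(\zeta)/4$, and hence $\Phi(\alpha)\le4/R(\zeta)$. By~\eqref{eqn:angle} we have both $1/R(\zeta)\le d^2/(8\eta_d)$ and $\beta^2\le128\eta_dR(\zeta)$. This proves~\eqref{eqn:envelope}.

\medskip\noindent\emph{Step 6: summing the peaks.}
Sort the divisors $d\ge2$ of $m$ into classes $\{d:2^l\le\eta_d<2^{l+1}\}$, $l\in\Z$. For a nonempty class, let $D_l$ be its largest element and put $h_l=2^l/D_l$. Every $d$ in the class satisfies
\[
\min\{d^2/\eta_d,\ \eta_d/\beta^2\}\le2\min\{D_l^2/2^l,\ 2^l/\beta^2\}\le4D_l\calL_{h_l}(\beta).
\]

We claim that $\sum_lD_l\le9m$. The average of $R$ over $G_d$ is exactly $\eta_d$, while $R\le2\eta_d$ on $G_d$. So $R\ge\eta_d/2$ at no fewer than $d/3$ points of $G_d$. Taking $d=D_l$, at least $D_l/3$ points of $G_m$ have $R\in[2^{l-1},2^{l+2})$. A point of $G_m$ is counted for at most three values of $l$, which proves the claim.

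Finally, integrate~\eqref{eqn:envelope} against $|\hat w_I|^2$. For the constant terms use $\int_\T|\hat w_I|^2=2\pi n$, and for each of the kernels $\calL_{\beta_0}$ and $\calL_{h_l}$ use~\eqref{eqn:comb}. We obtain
\[
\int_{E_m}|\hat w_I|^2\Phi\le CH^2n+C\Big(H+\sum_lD_l\Big)n\chi_m(\bs)\le CHn\chi^*_{3H+1}(\bs),
\]
because $m\le3H+1$ and $\chi^*_{3H+1}(\bs)\ge H$. With~\eqref{eqn:one-modulus}, this proves (B).
\end{proof}

\begin{example}\label{ex:thinning}
Let $s_k=pk$. If $\gcd(p,m)>1$, then some residue class is never sampled, and $\chi_m(\bs)=\infty$. If $\gcd(p,m)=1$, then the counts $N_I(r)$ differ from each other by at most one. Writing $v$ for the remainder of $|I|$ modulo $m$, we get $\sum_r(N_I(r)-|I|/m)^2=v(1-v/m)\le|I|$, so $\chi_m(\bs)\le m$. If $p$ has no prime factor up to $3H+1$, Theorem~\ref{thm:main} therefore holds with
\[
\nu^2=Cn(b-a)^2H^2.
\]
For $p=1$ this is~\eqref{eqn:Moulos}, up to the constant.
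\end{example}

\begin{example}\label{ex:Beatty}
Let $s_k=\lfloor\lambda k\rfloor$, where $\lambda>1$ is badly approximable, for instance the golden ratio. Equivalently, $\gamma=1/\lambda$ satisfies $|v\gamma-u|\ge c_\lambda/v$ for all integers $u$ and $v\ge1$. We show that $\chi_m(\bs)\le C_\lambda m^2$.

A time $j\ge1$ is sampled exactly when $\gamma j$ lies in the arc $(-\gamma,0]$ modulo $1$. A window of size $n$ consists of the sampled times among some $T\le2\lambda n$ consecutive integers. Along a residue class modulo $m$, the points $\gamma j$ form a stretch of length $T/m+O(1)$ of an orbit of the rotation by $m\gamma$.

By Dirichlet's theorem there are coprime $u,v$ with $1\le v\le\lceil\sqrt n\rceil$ and $|vm\gamma-u|\le1/\lceil\sqrt n\rceil$. This forces $vm\ge c_\lambda\sqrt n$. Any $v$ consecutive points of the orbit lie within $1/v$ of distinct points of a regular grid of size $v$, so $\gamma v+O(1)$ of them fall in the arc. Cutting the stretch into such blocks and a remainder gives
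\[
N_I(r)=\frac{\gamma T}m+O\Big(\frac T{mv}+v\Big)=\frac{\gamma T}m+O_\lambda(\sqrt n)
\]
for every $r$. The average $n/m$ of these counts obeys the same estimate. Hence $|N_I(r)-n/m|\le C_\lambda\sqrt n$, and $\chi_m(\bs)\le C_\lambda m^2$. Theorem~\ref{thm:main} holds with
\[
\nu^2=C_\lambda n(b-a)^2H^3.
\]
\end{example}

\begin{example}\label{ex:RS}
Let $\omega_j=\pm1$ according as the binary expansion of $j$ contains an even or odd number of possibly overlapping blocks $11$. The \emph{Rudin--Shapiro schedules} enumerate $\{j\ge1:\omega_j=1\}$ and $\{j\ge1:\omega_j=-1\}$. For these we estimate $V$ directly and use claim (A).

On a dyadic interval of length $2^l$, the sum $\sum_j\omega_je^{\ii j\alpha}$ is a unimodular multiple of one of the two Rudin--Shapiro polynomials of that length. Its modulus is therefore at most $2^{(l+1)/2}$~\cite{Rudin59}. Any interval of times $J$ is a disjoint union of dyadic intervals, with at most two of each length, so
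\[
\sup_\alpha\Big|\sum_{j\in J}\omega_je^{\ii j\alpha}\Big|\le10\sqrt{|J|}.
\]
The spectral measure of the covariance $\bar\tau P^{|r|}(x,x)-1$ has mass $\bar\tau-1\le H$. Hence $V(\omega1_J)\le100H|J|$.

By Wald's identity, $\bar\tau\sum_{r=0}^{N-1}P^r(x,x)$ is the mean of the first $\sigma_l$ that is at least $N$. It lies in $[N,N+H]$, and summing over $1\le N\le|J|$ gives $V(1_J)\le2H|J|$.

For a window $I$ we have $w_I=(1_J\pm\omega1_J)/2$ for some interval $J$. Taking $\alpha=0$ above gives $|J|\le2n+10\sqrt{|J|}$, so $|J|\le Cn$. Since $\sqrt V$ is a seminorm, $V(w_I)\le CHn$. Thus~\eqref{eqn:Hoeffding} holds with
\[
\nu^2=Cn(b-a)^2H.
\]
\end{example}

\begin{remark}
The estimate $V(1_J)\le2H|J|$ gives a proxy linear in $H$ for consecutive samples as well, as one expects from standard regeneration arguments. So Theorem~\ref{thm:main} is not tight for every schedule. On the other hand, the schedules $s_k=k$ and $s_k=pk$, with $p>3H+1$ prime, have the same $\chi_m$ for all $m\le3H+1$, and we will see that the second needs $H^2$. These statistics alone therefore cannot give a better bound.
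\end{remark}

To state converses, fix a positive integer $H$. Let $\kappa_\bs(H)\in[0,\infty]$ be the infimum of the numbers $\kappa$ for which~\eqref{eqn:Hoeffding} holds with $\nu^2=\kappa n(b-a)^2$, for all irreducible finite chains with $\HitT(P)\le H$ and all $q$, $f$, $I$ and $t$.

\begin{theorem}\label{thm:iff}
We have $\kappa_\bs(H)<\infty$ if and only if $\chi_m(\bs)<\infty$ for every $m\le H+1$.
\end{theorem}

\begin{proof}
Let $2\le m\le H+1$. The deterministic cycle $X_j=j\bmod m$ has maximum hitting time $m-1$. Given a window, let $f$ be the indicator of the residues with $N_I(r)>n/m$. The sum in~\eqref{eqn:Hoeffding} is then the constant $D=\frac12\sum_r|N_I(r)-n/m|$, so $D^2\le2n\kappa_\bs(H)\log2$. Since $\sum_r(N_I(r)-n/m)^2\le2D^2$, we get $\chi_m(\bs)\le3m\kappa_\bs(H)$.

Conversely, suppose that $\chi^*_{H+1}(\bs)<\infty$. Add a small holding probability as in Step~4, and apply~\eqref{eqn:one-modulus} and~\eqref{eqn:envelope} with $H+1/2$ in place of $H$. In the first two cases of~\eqref{eqn:envelope} we have $\Phi\le C_H$. The same holds in the third case when $d\ge H+2$, because $\bar\tau\ge d\Pr(d\mid\tau)$ implies
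\[
\eta_d\ge\frac1{\bar\tau}-\frac1d\ge\frac1{H+3/2}-\frac1{H+2}.
\]
When $d\le H+1$, we use $\min\{d^2/\eta_d,\eta_d/\beta^2\}\le2d\calL_{\eta_d/d}(\beta)$ and apply~\eqref{eqn:comb} with modulus $d$. Altogether $V(w_I)\le C_H\chi^*_{H+1}(\bs)|I|$. Let the holding probability tend to zero and apply claim (A).
\end{proof}

Next we show that the orders found in the three examples are exact.

\begin{theorem}\label{thm:rates}
The following hold for all $H$ above a threshold, which is universal in (i) and (ii) and depends on $\lambda$ in (iii).
\begin{enumerate}[label=(\roman*)]
\item Every schedule has $\kappa_\bs(H)\ge cH$. The Rudin--Shapiro schedules have $\kappa_\bs(H)\le CH$.
\item If $s_k=pk$, where $p\ge2$ has no prime factor up to $3H+1$, then $cH^2\le\kappa_\bs(H)\le CH^2$.
\item If $s_k=\lfloor\lambda k\rfloor$, where $\lambda>1$ is badly approximable, then $c_\lambda H^3\le\kappa_\bs(H)\le C_\lambda H^3$.
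\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds are in the examples. For each lower bound we construct a random walk on $\Z_m$, with $m\le H/6$ and maximum hitting time at most $3m$, and a set $B\subseteq\Z_m$ such that
\begin{equation}\label{eqn:blind}
|B|\ge\theta m,\qquad \Pr(X_{s_1},\ldots,X_{s_n}\notin B)\ge3/4.
\end{equation}
The stationary distribution is uniform. Taking $f=1_B$ and $t=\theta n$ in~\eqref{eqn:Hoeffding}, and using $\log(8/3)<1$, we then get $\kappa_\bs(H)\ge\theta^2n/2$.

All the walks have the form
\[
X_j=Y_j\bmod m,\qquad Y_j=uj+v(\xi_1+\cdots+\xi_j).
\]
Here $u,v$ are integers, $\gcd(u,m)=1$, and the $\xi_j$ are independent Bernoulli variables with mean $\eta\le1/m$. Any $m-1$ consecutive steps all equal $u$ with probability at least $(1-1/m)^{m-1}\ge1/e$, and in that case every state is visited. So the walk is irreducible, and its hitting times are at most $3m$.

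(i) Take $m=\lfloor H/6\rfloor$, $u=1$, $\eta=0$ and $n=\lfloor m/2\rfloor$. The walk is deterministic, and the states missed by the first $n$ samples satisfy~\eqref{eqn:blind} with $\theta=1/2$.

(ii) Take $m=\lfloor H/6\rfloor$, $u=1$, $v=-p$ and $\eta=1/p$. This is allowed because $p>3H+1$. Then $W_k=Y_{pk}/p$ is an integer valued random walk whose increments have mean zero and variance at most one. Let $n=\lfloor m^2/256\rfloor$. By Kolmogorov's inequality, $\max_{k\le n}|W_k|<m/8$ with probability at least $3/4$. On this event the samples lie in a fixed set of at most $m/4+1\le m/2$ states. So~\eqref{eqn:blind} holds with $\theta=1/2$.

(iii) Let $\gamma=1/\lambda$ and $\theta=(1-\gamma)/4$. The partial quotients of $\gamma$ are bounded, so it has a convergent $u/m$ with $c_\lambda H\le m\le H/6$. Take $\eta=|m\gamma-u|<1/m$, and let $v$ be the sign of $m\gamma-u$. Then $Y_j-m\gamma j$ is a random walk whose increments have mean zero and variance at most $1/m$. Let $n=\lfloor\gamma\theta^2m^3/4\rfloor$. By Kolmogorov's inequality,
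\[
\Pr\Big(\max_{j\le\lambda n}|Y_j-m\gamma j|\ge\theta m\Big)\le\frac{\lambda n}{\theta^2m^3}\le\frac14.
\]
Outside this event, $X_{s_k}/m$ lies in the arc $(-\gamma-\theta,\theta)$ modulo $1$ for all $k\le n$. The complementary arc has length $2\theta$, so it contains at least $2\theta m-1\ge\theta m$ of the points $r/m$. These form $B$.
\end{proof}

Claim (B) also bounds the hitting times of the thinned chain itself.

\begin{corollary}
If $p$ has no prime factor up to $3\HitT(P)+1$, then $P^p$ is irreducible and
\[
\HitT(P^p)\le C\,\HitT(P)^2.
\]
The order is best possible.
\end{corollary}

\begin{proof}
Let $H=\HitT(P)$. The period of $P$ is at most $\bar\tau\le H+1$, so it is coprime to $p$, and $P^p$ is irreducible. Let $\tau'$ and $T_x'$ be the return time and the hitting time of $x$ under $P^p$, and note that $\E\tau'=\bar\tau$. Take $s_k=pk$ and $I=\{1,\ldots,n\}$. The formula for the asymptotic variance of a renewal count gives
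\[
\lim_{n\to\infty}\frac{V(w_I)}n=\frac{\var(\tau')}{\bar\tau}=2\E_\pi T'_x+1-\bar\tau.
\]
By claim (B) and Example~\ref{ex:thinning}, $\E_\pi T'_x\le CH^2$ for every $x$. The maximum hitting time of an irreducible chain is at most twice its largest mean hitting time from stationarity~\cite[Lemma 10.2]{LP17}, which proves the bound. The walk in part (ii) of the preceding proof shows that the order is attained, since by~\eqref{eqn:blind} its $p$-step chain needs at least $cm^2$ steps on average to reach $B$.
\end{proof}

\section{Polled Markovian Multi-Armed Bandits}

\subsection{Setup}

We have $K\ge2$ independent Markov chains, called arms, on a common finite state space $S$, together with a reward function $f:S\to[0,1]$. Arm $a$ has an unknown initial distribution and an unknown irreducible transition matrix $P_a$ with $\HitT(P_a)\le H$. Its stationary mean reward is $\mu_a$, and $\mu^*=\max_a\mu_a$.

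In contrast with the rested model of~\cite{Moulos20}, every arm moves at every time step. Access is fixed in advance by a \emph{polling scheme}, which is a partition of $\Z_{>0}$ into schedules $\bs^1,\ldots,\bs^K$. The state of arm $a$ is observed at the times in $\bs^a$. We compare three schemes.
\begin{itemize}
\item \emph{Rudin--Shapiro polling} gives two arms the two schedules of Example~\ref{ex:RS}.
\item \emph{Round robin} uses $s^a_k=K(k-1)+a$.
\item \emph{Golden ratio polling} gives two arms the schedules $\lfloor\varphi k\rfloor$ and $\lfloor\varphi^2k\rfloor$, where $\varphi=(1+\sqrt5)/2$. These partition $\Z_{>0}$ by Beatty's theorem.
\end{itemize}

\subsection{Approximate Best Arm Identification}

A decision rule knows $S$, $f$ and $H$, sees the first $n$ polled states of each arm, and names an arm $\hat a$. It is $(\epsilon,\delta)$-PAC if $\Pr(\mu_{\hat a}\le\mu^*-\epsilon)\le\delta$ on every instance. Let $n^*(\epsilon,\delta)$ be the least $n$ for which such a rule exists for all $S$ and $f$.

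\begin{theorem}
Every polling scheme satisfies
\[
n^*(\epsilon,\delta)\le\left\lceil\frac8{\epsilon^2}\log\Big(\frac{2K}\delta\Big)\max_a\kappa_{\bs^a}(H)\right\rceil.
\]
For all $H$ above a universal threshold, $n^*=n^*(1/32,1/4)$ obeys the following bounds.
\begin{enumerate}[label=(\roman*)]
\item Every scheme has $n^*\ge cH$. Rudin--Shapiro polling has $n^*\le CH$.
\item Round robin has $cH^2\le n^*\le CH^2\log K$, if $K$ has no prime factor up to $3H+1$.
\item Golden ratio polling has $cH^3\le n^*\le CH^3$.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose the arm with the largest sample mean. For the stated $n$, each sample mean is off by $\epsilon/2$ or more with probability at most $\delta/K$. A union bound proves the first assertion. The upper bounds in (i)--(iii) follow from Examples~\ref{ex:thinning}--\ref{ex:RS}, since translating a schedule does not change $\chi_m$.

For the lower bounds, single out any arm in (i), arm $K$ in (ii), and the arm polled at the times $\lfloor\varphi^2k\rfloor$ in (iii). For its schedule, take the walk $X$, the set $B$ and the number $n$ from the proof of Theorem~\ref{thm:rates}. In each case $\theta\ge1/8$.

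Let $S=\Z_m\times\{0,1\}$, and let the reward be the second coordinate. Each arm runs an independent copy of $X$ and draws a fresh bit at every step. All bits are fair, with one exception. When the special arm is in $B$, its bit has mean $3/4$ in a first instance and mean $1/4$ in a second instance.

To reach a state $(y,z)$, the walk needs at most $3m$ steps on average for its next visit to $y$. It then needs at most three further returns on average, each of mean length $m$. So all hitting times are at most $6m\le H$.

The special arm has mean $1/2\pm|B|/(4m)$, where $|B|/(4m)\ge1/32$, and the other arms have mean $1/2$. A $(1/32,1/4)$-PAC rule must therefore name the special arm with probability at least $3/4$ in the first instance, and at most $1/4$ in the second. By~\eqref{eqn:blind}, however, the first $n$ observations of all arms in the two instances can be coupled to agree with probability at least $3/4$. The two probabilities then differ by at most $1/4$. Hence $n^*>n$, which gives the three lower bounds.
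\end{proof}

\end{document}
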